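# The Round Robin Is Exactly Optimal in the Bayesian BTL Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a fixed budget of pairwise comparisons should be spread over $k$ items in the Bayesian Bradley–Terry–Luce (BTL) model. Earlier answers optimize a substitute for the quantity of interest, such as a lower bound, a rate, or a function of the Fisher information. We optimize the Bayes risk and the mutual information themselves. For Gamma priors whose shape exceeds an absolute constant, we prove that comparing every pair $m$ times gives a strictly smaller mean squared error, and strictly more information, than any other allocation of the same budget. This holds for every $k$ and every $m\ge1$. For log-normal priors of any variance, it holds for all but finitely many pairs $(k,m)$. Under a home-field advantage, we obtain the corresponding result for the home-and-away round robin.

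## I. Introduction

Anyone who ranks items from pairwise comparisons must first decide which pairs to compare. The traditional choice is the round robin, in which all pairs meet equally often. We ask whether it is the best choice when the outcomes follow the BTL model and the items are exchangeable a priori.

The influence of the comparison graph has mostly been studied through error rates. Shah et al. [1] bound the minimax risk using the Laplacian spectrum, and their bounds make the complete graph optimal up to a constant factor. Guarantees for general graphs are developed in [2]–[4]. Such results do not separate designs that have the same rate.

Exact optimality is the subject of design theory. In the linear model, Kiefer [5] showed that balanced designs are optimal by combining symmetry with concavity. For the BTL model, designs that optimize the Fisher information at given skills are studied in [6], [7]. The Bayesian criteria are the Bayes risk and Lindley's expected information [8]. In nonlinear models they are usually replaced by normal approximations [9]. Kiefer's argument does not apply directly to the exact criteria. They are defined only for integer designs, and the concavity of mutual information can fail for non-Gaussian channels [10].

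The closest earlier work is that of Alsan, Prasad and Tan [11], who use the Gamma priors of Caron and Doucet [12]. They evaluate a lower bound of Xu and Raginsky [13] after revealing latent arrival times to the estimator, and they optimize it over the graph. The resulting bound depends only on the degrees, so all regular graphs tie. They ask whether the complete graph is better than a cycle, and whether their conclusions hold for the risk itself.

### A. Main Contributions

- Theorem 1 shows that the round robin is the unique optimal design for both the Bayes risk and the mutual information. It covers a class of log-concave priors, provided that the prior precision plus the number of comparisons per item exceeds a constant. One comparison per pair is allowed.
- Corollary 1 applies this to the model and the squared-error risk of [11]. For sufficiently large shape, the conclusion holds for every number of items and rounds. Corollary 2 covers log-normal priors of any variance.
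- Theorem 2 treats the home-field advantage.

To our knowledge, exact optimality of the round robin for these criteria has not been established before. Section III-B states the limitations of our results. The posterior computations are in the appendices.

## II. Preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Gradients and matrix inverses are taken on $\mathcal H=\{\theta\in\mathbb R^k:\sum_i\theta_i=0\}$. For a pair $e=\{i,j\}$ with $i<j$, let $\delta_e\in\mathcal H$ be defined by $x_e:=\delta_e^T\theta=\theta_i-\theta_j$. Since $\sum_e\delta_e\delta_e^T=kI$, any vectors or tensors $\xi_e$ satisfy
$$\Big\|\sum_e\delta_e\otimes\xi_e\Big\|_F^2\le k\sum_e\|\xi_e\|_F^2.\tag{1}$$
Let $\sigma(x)=1/(1+e^{-x})$ and $w=\sigma'$. Then $e^{-|x|}/4\le w(x)\le1/4$ and $|w'|\le w$. The dynamic range of $\theta$ is $B(\theta)=\exp(\max_e|x_e|)$.

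### A. The Model and the Design Criteria

The items have random skills $\Lambda_1,\dots,\Lambda_k$, and $\Theta\in\mathcal H$ is the centered vector of their logarithms. In a comparison of $i$ and $j$, item $i$ wins with probability $\Lambda_i/(\Lambda_i+\Lambda_j)=\sigma(\Theta_i-\Theta_j)$. Outcomes are independent given the skills.

A *design* is a vector $N=(n_e)$ of nonnegative integers, fixed in advance, with budget $n=\sum_en_e$. Its outcomes are denoted by $Y$. The *round robin* $K$ has $n_e=m\ge1$ for all $e$.

Let $\pi_i(\theta)=e^{\theta_i}/\sum_je^{\theta_j}$. The target of estimation is either the log-skills $g(\theta)=\theta$ or the normalized skills $g(\theta)=k\pi(\theta)$. The Bayes risk is
$$R_g(N)=\mathbb E\,\big|g(\Theta)-\mathbb E[g(\Theta)\mid Y]\big|^2 .$$
We maximize $F_1(N)=I(\Theta;Y)=I(\Lambda;Y)$ and $F_2(N)=-R_g(N)$. The index $\nu\in\{1,2\}$ refers to these two criteria.

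### B. Choice of Prior Distributions

We assume that $\Theta$ has a smooth, permutation-invariant density $e^{-V}$ on $\mathcal H$. For some $a,\kappa,q>0$, we require
$$aB(\theta)^{-2}I\preceq\nabla^2V(\theta)\preceq aB(\theta)^2I,\qquad \nabla^2V(\theta')\preceq B(\theta'-\theta)^2\,\nabla^2V(\theta),\tag{2}$$
$$\mathbb E\,e^{q|\Theta_1-\Theta_2|}\le\kappa.\tag{3}$$

*1) Gamma priors.* For i.i.d. Gamma skills of shape $a$ and rate $b$, the vector $\pi(\Theta)$ is Dirichlet. Hence $V=ak\log\sum_ie^{\theta_i}+\text{const}$, and
$$\nabla^2V=ak\sum_{e=\{i,j\}}\pi_i\pi_j\,\delta_e\delta_e^T.$$
Condition (2) follows from $B^{-1}\le k\pi_i\le B$ and $\pi_i(\theta')\le B(\theta'-\theta)\pi_i(\theta)$. For an integer $q\le a/2$, the left side of (3) is at most $2\Gamma(a+q)\Gamma(a-q)/\Gamma(a)^2\le2^{q+1}$.

*2) Log-normal priors.* For i.i.d. Gaussian log-skills of variance $1/a$, we have $\nabla^2V=aI$. Condition (3) holds with $\kappa=2e^{q^2/a}$.

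The Jacobian $J=\nabla g$ is either $I$ or $k\sum\pi_i\pi_j\delta_e\delta_e^T$. Thus $J$ is symmetric and obeys the bounds (2) with $a=1$.

For real weights $\omega=(\omega_e)$, put
$$M_e(\theta)=w(x_e)\delta_e\delta_e^T,\qquad M_\omega=\sum_e\omega_eM_e.$$
The negative log-posterior has Hessian $H_N=\nabla^2V+M_N$, which does not depend on the outcomes. With $L_N=aI+\sum_en_e\delta_e\delta_e^T$, we have
$$\tfrac14B^{-2}L_N\preceq H_N\preceq B^2L_N.\tag{4}$$
We write $\langle\cdot\rangle$ for the posterior mean given $Y=y$. The symbols $\operatorname{Var}$ and $\operatorname{Cov}$ also refer to the posterior.

### C. Three Known Inequalities

1. *Brascamp–Lieb* [14]. Under a density $e^{-U}$ with $\nabla^2U\succ0$, the variance of a smooth, square-integrable $\varphi$ is at most the mean of $\nabla\varphi^T(\nabla^2U)^{-1}\nabla\varphi$.
2. *Log-concave tails* [15]. A linear functional of a log-concave random vector deviates from its mean by more than $t$ standard deviations with probability at most $e^{1-t}$.
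3. *Matrix Bernstein* [16]. Let $Z_l$ be independent, centered, symmetric $k\times k$ matrices with $\|Z_l\|\le2$, and let $v=\|\sum\mathbb EZ_l^2\|$. Then $\mathbb P(\|\sum Z_l\|\ge t)\le2k\exp(-t^2/(2v+4t/3))$.

### D. Conventions

Put $s=a+mk$ and $\beta=s^{100/q}$. Then $L_K=sI$ and $k\le s$, and the budget of $K$ is at most $ks/2$.

We write $X\lesssim Z$ if $X\le C'\beta^CZ$, where $C$ is absolute and $C'$ depends only on $\kappa$ and $q$. For matrices this refers to the semidefinite order. The symbols $O(\cdot)$, $\gtrsim$ and $\asymp$ allow the same factors. In particular, $\log s\lesssim1$.

The proofs contain finitely many such estimates. We choose the integer $q$ so large that all moments used exist and every factor $\beta^C$ is at most $s^{1/10}$. We then take $s$ large in terms of $\kappa$.

A point $\theta$ is *regular* if $B(\theta)\le\beta$. An outcome $y$ is *regular* if $\langle B^q\rangle\le\beta^q$. Since $\mathbb EB^q\le\kappa k^2$, each fails with probability at most $\kappa s^{-98}$. Every integrand from which we discard an event this rare has $L^2$ norm at most $C's^{30}$. By Cauchy–Schwarz, discarding it costs $O(s^{-10})$, and we do so without further comment.

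For regular $y$, a bound on a function of $\theta$ is meant in $L^r$ of the posterior, for the finitely many absolute exponents $r$ that Hölder's inequality requires. In this sense $B\lesssim1$, and bounds may be multiplied.

## III. Main Analytical Results

### A. Optimality of the Round Robin

**Theorem 1.** *There is an absolute constant $q$, and for every $\kappa$ a constant $s_0(\kappa)$, with the following property. Suppose that the prior satisfies (2) and (3) and that $a+mk\ge s_0(\kappa)$. Then every design $N\ne K$ with budget $m\binom k2$ satisfies*
$$F_1(N)<F_1(K)\qquad\text{and}\qquad R_g(N)>R_g(K)$$
*for both targets $g$.*

**Corollary 1.** *There are absolute constants $a_1\le a_0$ such that the following holds. Let the skills be i.i.d. Gamma with shape $a\ge a_1$ and any rate $b$, and let $a+mk\ge a_0$. Among designs with budget $m\binom k2$, the round robin is the unique maximizer of $I(\Lambda;Y)$ and the unique minimizer of*
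$$R_{\mathrm B}=\inf_\varphi\mathbb E|\Lambda-\varphi(Y)|^2.$$
*In particular, if $a\ge a_0$, this holds for all $k\ge2$ and $m\ge1$.*

*Proof.* Take $a_1=2q$ and $a_0=\max\{a_1,s_0(2^{q+1})\}$. The sum $\sum_i\Lambda_i$ is Gamma with shape $ak$, and it is independent of $(\pi(\Theta),Y)$. Therefore
$$R_{\mathrm B}=\frac{ak}{b^2}\,\mathbb E|\pi(\Theta)|^2+\frac{a^2}{b^2}\,R_{k\pi}(N).$$
The first term does not depend on $N$, so Theorem 1 applies. ∎

The second example of Section II-B gives the following at once.

**Corollary 2.** *For i.i.d. log-normal skills of any fixed variance, the conclusions of Theorem 1 hold for all but finitely many pairs $(k,m)$.*

Call a design *well conditioned* if $L_N\asymp sI$. We measure the size of a change $\omega$ of design by
$$\mathcal D(\omega)=\sum_e\omega_e^2+\sum_i\Big(\sum_{j\ne i}\omega_{ij}\Big)^2 .$$

**Proposition 1.** *Every maximizer of $F_\nu$ among designs with the budget of $K$ is well conditioned.*

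**Proposition 2.** *If $N$ is well conditioned and has the budget of $K$, then*
$$F_\nu(K)-F_\nu(N)\gtrsim s^{-\nu-1}\,\mathcal D(N-K).$$

Proposition 1 is proved in Appendix B and Proposition 2 in Section IV.

*Proof of Theorem 1.* There are finitely many designs with the given budget, so a maximizer of $F_\nu$ exists. Any maximizer is well conditioned by Proposition 1, and hence equals $K$ by Proposition 2. ∎

### B. Discussions

*1) Relation to lower bounds.* The unconditional bound of [13] is a decreasing function of $I(\Lambda;Y)$. In the range of Corollary 1, it is therefore minimized by the complete graph alone. The tie between regular graphs in [11] is not a property of the model. For $k\ge4$, the complete graph has strictly smaller Bayes risk than any cycle with the same budget.

*2) The precision required.* Moving one comparison of $K$ changes the information by only $O(s^{-2})$. In a formal Laplace expansion, the first correction to the normal approximation has order $k/s$, which does not tend to zero for a single round robin with a fixed prior. We therefore estimate the second differences of the criteria instead of their values.

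*3) Limitations.* We have not computed the constants, and those produced by the proof are large. Small Gamma shapes, including the value $a=5$ used in the simulations of [11], are not covered. The results concern non-adaptive designs and budgets for which a round robin exists.

## IV. Effect of Graph Structure on the Criteria

### A. Curvature

Let $D_eF(N)=F(N+e)-F(N)$ be the gain from one more comparison of $e$. Given $Y=y$, let $\psi_{ef}$ be the gain from a new comparison of $e$, plus the gain from a new comparison of $f$, minus the gain from both. The two comparisons are distinct even when $e=f$. Then
$$-D_eD_fF_\nu(N)=\mathbb E\,\psi_{ef}.$$

We compare $\psi$ with the following quadratic form, where $H=H_N(\theta)$ and $J=J(\theta)$:
$$\Psi_N(M)=\begin{cases}\frac12\|H^{-1/2}MH^{-1/2}\|_F^2,&\nu=1,\\[2pt] 2\|H^{-1/2}MH^{-1}J\|_F^2,&\nu=2.\end{cases}$$
This definition also makes sense for non-integer $N$. If $H\asymp sI$ and $J\asymp I$, then
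$$\Psi_N(M)\asymp s^{-\nu-1}\|M\|_F^2.\tag{5}$$
If $H$ and $J$ are changed within this range by $O(s^{1/2})$ and $O(s^{-1/2})$ in operator norm, then
$$\Psi_N(M)\text{ changes by }O(s^{-\nu-3/2})\|M\|_F^2.\tag{6}$$

Finally, let $\nabla M_\omega=\sum_e\omega_ew'(x_e)\delta_e^{\otimes3}$ and
$$Q_\omega(\theta)=|\omega|^2+\|M_\omega\|_F^2+\|\nabla M_\omega\|_F^2 .$$

**Proposition 3.** *Let $N$ be a well-conditioned design and $y$ a regular outcome. For every real vector $\omega$ and every pair $e$,*
$$\sum_{e,f}\omega_e\omega_f\psi_{ef}\ge\langle\Psi_N(M_\omega)\rangle-O(s^{-\nu-3/2})\langle Q_\omega\rangle,\tag{7}$$
$$\psi_{ee}=\langle\Psi_N(M_e)\rangle+O(s^{-\nu-3/2}).\tag{8}$$

The proof is in Appendix C. The next lemma compares the main term and the error term after averaging over the prior.

**Lemma 1.** *For deterministic $\omega$,*
$$\mathbb EQ_\omega(\Theta)\lesssim\mathcal D(\omega)\lesssim\mathbb E\big[\|M_\omega(\Theta)\|_F^2\,\mathbf 1\{\Theta\text{ regular}\}\big].$$

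*Proof.* Each off-diagonal entry of $M_\omega$ or $\nabla M_\omega$ involves at most one pair. These entries contribute at most a constant times $|\omega|^2$.

The diagonal entries are $\sum_j\omega_{ij}\varphi(\Theta_i-\Theta_j)$ with $\varphi=w$ or $\varphi=w'$. By exchangeability, the second moment of such an entry is a combination of $\sum_j\omega_{ij}^2$ and $(\sum_j\omega_{ij})^2$ with bounded coefficients. This proves the first inequality.

For the second, condition on regularity. This preserves exchangeability and ensures $w(x_e)\ge1/(4\beta)$. The off-diagonal entries of $M_\omega$ contribute $\gtrsim|\omega|^2$. By Jensen's inequality, the $i$th diagonal entry contributes $\gtrsim(\sum_j\omega_{ij})^2$. ∎

### B. Proof of Proposition 2

Put $\Delta=N-K$ and $\mathcal D=\mathcal D(\Delta)$, and assume $\Delta\neq0$. Because $\Delta$ has integer entries, $\sum_e|\Delta_e|\le\mathcal D$. All errors below will be of order
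$$\mathcal E=s^{-\nu-3/2}\,\mathcal D.$$

*Step 1: a random path from $K$ to $N$.* Index by $l$ the individual comparisons that must be added or removed. Comparison $l$ has pair $e(l)$, and it has sign $\epsilon_l=1$ if it is added and $\epsilon_l=-1$ if it is removed. Make each change independently with probability $t$, and call the resulting design $N_t$. Set $\Phi(t)=\mathbb EF_\nu(N_t)$. This is the multilinear extension used in submodular optimization [17].

Let $\alpha_l\in\{t,1-t\}$ be the probability that $l$ is absent from $N_t$. Define
$$\omega_l=\frac{\epsilon_l}{\alpha_l}\mathbf 1\{l\text{ absent}\},\qquad\omega_e=\sum_{l:\,e(l)=e}\omega_l .$$
Differentiating the multilinear extension twice gives
$$\Phi''(t)=\sum_{l\ne l'}\epsilon_l\epsilon_{l'}\,\mathbb E\big[D_{e(l)}D_{e(l')}F_\nu(N_t)\mid l,l'\text{ absent}\big].$$
The weights let us express all terms through the single posterior of $N_t$:
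$$-\Phi''(t)=\mathbb E\Big[\sum_{e,f}\omega_e\omega_f\psi_{ef}-\sum_l\omega_l^2\,\psi_{e(l)e(l)}\Big].\tag{9}$$

Each expected second difference is $O(s^2)$, and there are at most $s^2$ changes, so $|\Phi''|\lesssim s^6$. Times within $s^{-10}$ of $0$ or $1$ therefore contribute $O(\mathcal E)$ to Taylor's formula. We exclude them from now on.

*Step 2: the second derivative.* Write $\Psi^t=\Psi_{K+t\Delta}$, and note that $L_{K+t\Delta}=(1-t)L_K+tL_N\asymp sI$. Apply the matrix Bernstein inequality conditionally on $\Theta$. The variance parameter is at most $2\|L_K+L_N\|\lesssim s$. Outside an event of probability $s^{-98}$,
$$\|L_{N_t}-L_{K+t\Delta}\|+\|H_{N_t}(\Theta)-H_{K+t\Delta}(\Theta)\|\lesssim s^{1/2}.$$
We may thus apply Proposition 3 to (9), and then use (6) to replace $\Psi_{N_t}$ by $\Psi^t$. Changes on the same pair have the same sign, so $\sum_l\omega_l^2\le\sum_e\omega_e^2$. The total error is therefore $O(s^{-\nu-3/2})\,\mathbb EQ_\omega(\Theta)$.

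The $\omega_l$ are independent of each other and of $\Theta$. They have means $\epsilon_l$ and variances at most $1/(t(1-t))$. Lemma 1 gives $\mathbb EQ_\omega(\Theta)\lesssim\mathcal D/(t(1-t))$. In the main term only products $\omega_l\omega_{l'}$ with $l\ne l'$ remain, and these have mean $\epsilon_l\epsilon_{l'}$. Hence
$$-\Phi''(t)\ge\mathbb E\Psi^t(M_\Delta)-\sum_e|\Delta_e|\,\mathbb E\Psi^t(M_e)-\frac{O(\mathcal E)}{t(1-t)}.\tag{10}$$

*Step 3: the middle term is almost constant in $t$.* Write $H_t=H_{K+t\Delta}$. At a regular point, the identity $H_t^{-1}-H_0^{-1}=-tH_t^{-1}M_\Delta H_0^{-1}$ gives
$$\|H_t^{-1}-H_0^{-1}\|_F\lesssim\frac{\|M_\Delta\|_F}{s^2},\qquad\|H_t^{-1}J^2H_t^{-1}-H_0^{-1}J^2H_0^{-1}\|_F\lesssim\frac{\|M_\Delta\|_F}{s^3}.$$
For $\nu=1$ and $\nu=2$, respectively, $\Psi^t(M_e)$ equals
$$\tfrac12w(x_e)^2(\delta_e^TH_t^{-1}\delta_e)^2\quad\text{and}\quad2w(x_e)^2(\delta_e^TH_t^{-1}\delta_e)(\delta_e^TH_t^{-1}J^2H_t^{-1}\delta_e).$$
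By (1), every matrix $Z$ satisfies $\sum_e|\Delta_e||\delta_e^TZ\delta_e|\le\sqrt{2k}\,|\Delta|\,\|Z\|_F$. Using Lemma 1 and $k\le s$, we obtain
$$\sum_e|\Delta_e|\,\mathbb E\big|\Psi^t(M_e)-\Psi^0(M_e)\big|\lesssim\sqrt k\,s^{-\nu-2}\mathcal D\le\mathcal E.\tag{11}$$

*Step 4: the first derivative.* By symmetry, neither $D_eF_\nu(K)$ nor $D_eF_\nu(K-e)$ depends on $e$. There are equally many additions and removals. Applying (8) to $K-e$, and then (6), gives
$$\Phi'(0)=\frac12\sum_e|\Delta_e|\,D_eD_eF_\nu(K-e)=-\frac12\sum_e|\Delta_e|\,\mathbb E\Psi^0(M_e)+O(\mathcal E).\tag{12}$$

Insert (10)–(12) into $\Phi(1)-\Phi(0)=\Phi'(0)+\int_0^1(1-t)\Phi''(t)\,dt$. The terms containing $\Psi^0(M_e)$ cancel. Integrating the error in (10) costs a factor $\log s\lesssim1$. Therefore
$$F_\nu(K)-F_\nu(N)\ge\int_0^1(1-t)\,\mathbb E\Psi^t(M_\Delta)\,dt-O(\mathcal E).$$
By (5) and Lemma 1, the integral is $\gtrsim s^{-\nu-1}\mathcal D=s^{1/2}\mathcal E$. It dominates the error when $s$ is large. ∎

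## V. Extension to the BTL Model with Home-Field Advantage

Suppose now that item $i$, playing at home against $j$, wins with probability $\sigma(\Theta_i-\Theta_j+h)$, where $h\ne0$ is known. A design assigns a number of comparisons to each ordered pair. The *home-and-away round robin* assigns $m$ to every ordered pair.

**Theorem 2.** *Fix $h\neq0$ and an i.i.d. prior that is either log-normal or Gamma with shape at least $a_1$. For all but finitely many $(k,m)$, the home-and-away round robin is the unique maximizer of $I(\Lambda;Y)$ and the unique minimizer of $R_g$ among designs with budget $mk(k-1)$. In the Gamma case it is also the unique minimizer of $R_{\mathrm B}$.*

*Proof.* Let $e=(i,j)$ range over ordered pairs, and put $x_e=\delta_e^T\theta+h$ and $s=a+2mk$. Keep $B$ as before, and let $C'$ depend on $h$ and the prior. Inequality (1) holds with $2k$ in place of $k$, and permutations act transitively on ordered pairs. Define
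$$\mathcal D(\omega)=\sum_e\omega_e^2+\sum_i\Big(\sum_j\omega_{ij}\Big)^2+\sum_i\Big(\sum_j\omega_{ji}\Big)^2 .$$
The first inequality of Lemma 1 follows by treating the home and away sums separately. The second inequality of Lemma 1 is the only step that needs a new argument.

Two distinct translates of a positive, continuous, integrable function are linearly independent, as their Fourier transforms near zero show. Their Gram matrix under a law of full support is therefore positive definite.

The $(i,j)$ entry of $M_\omega$ is $-\omega_{ij}w(x+h)-\omega_{ji}w(x-h)$, where $x=\Theta_i-\Theta_j$. Its second moment is thus at least $c(\omega_{ij}^2+\omega_{ji}^2)$. Next, let $W(t)=\mathbb E\,w(t-\log\Lambda_1)$. The conditional mean of the $i$th diagonal entry given $\Lambda_i$ is
$$W(\log\Lambda_i+h)\sum_j\omega_{ij}+W(\log\Lambda_i-h)\sum_j\omega_{ji}.$$
The same observation and Jensen's inequality give $\mathbb E\|M_\omega\|_F^2\ge c\,\mathcal D(\omega)$, with $c>0$ independent of $k$. By (1), irregular points contribute only $O(s^{-97})|\omega|^2$. ∎

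## VI. Conclusions

For the priors considered here, the round robin is the unique best use of its budget once $a+mk$ exceeds a constant. This holds for the Bayes risk and for the mutual information, with no error term in the comparison.

Two questions remain open. The first is whether the conclusion holds for every Gamma shape and every tournament size. The second is to identify the exactly optimal designs when the budget is not a multiple of $\binom k2$, and especially when it is smaller than $\binom k2$.

## Appendix A: Posterior Estimates

Fix a design $N$ and a regular outcome $y$. Write
$$H=H_N,\qquad G=\langle H\rangle^{-1},\qquad\bar J=\langle J\rangle,\qquad\bar\theta=\langle\theta\rangle,\qquad z=\theta-\bar\theta.$$
By (4) and Jensen's inequality, $G\asymp L_N^{-1}$ and $B(\bar\theta)\le\beta$.

Let $S$ be the gradient of the negative log-posterior. Integration by parts gives $\langle\varphi S\rangle=\langle\nabla\varphi\rangle$ and $\langle SS^T\rangle=\langle H\rangle$. As in the proof of the Cramér–Rao inequality, we project onto the span of $S$. The residual is
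$$\varphi^\perp=\varphi-\langle\varphi\rangle-\langle\nabla\varphi\rangle^TGS,$$
and
$$\operatorname{Cov}(\varphi,\chi)=\langle\nabla\varphi\rangle^TG\langle\nabla\chi\rangle+\langle\varphi^\perp\chi^\perp\rangle.\tag{13}$$
Together with the Brascamp–Lieb inequality, this gives
$$\langle\nabla\varphi\rangle^TG\langle\nabla\varphi\rangle\le\operatorname{Var}\varphi\le\langle\nabla\varphi^TH^{-1}\nabla\varphi\rangle.\tag{14}$$
Let $\operatorname{gap}(\varphi)$ be the difference between the outer terms of (14). It bounds $\langle(\varphi^\perp)^2\rangle$. Expanding a square shows that
$$\operatorname{gap}(\varphi)=\big\langle|H^{-1/2}\nabla\varphi^\perp|^2\big\rangle,\qquad\nabla\varphi^\perp=\nabla\varphi-\langle\nabla\varphi\rangle-(H-\langle H\rangle)G\langle\nabla\varphi\rangle.\tag{15}$$

For a pair $e$, define
$$p_e=\langle\sigma(x_e)\rangle,\qquad v_e=p_e(1-p_e),\qquad u_e=\frac{\sigma(x_e)-p_e}{\sqrt{v_e}},\qquad\tau_e=\frac{1-2p_e}{\sqrt{v_e}}.$$
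Here $v_e\gtrsim1$. Since $w=\sigma(1-\sigma)$,
$$\nabla u_e=\frac{w(x_e)}{\sqrt{v_e}}\,\delta_e=\sqrt{v_e}\,(1+\tau_eu_e-u_e^2)\,\delta_e.\tag{16}$$
Define $\gamma_e$ by $\langle\nabla u_e\rangle=\gamma_e\delta_e$. Let $w_e$ and $w'_e$ be the values of $w$ and $w'$ at $\langle x_e\rangle$.

Let $\eta$ be the outcome of a new comparison of $e$, standardized under its predictive law. Then $\eta^2=1+\tau_e\eta$ and $|\eta|\lesssim1$. Given $\theta$, the outcome has density $1+\eta u_e$ with respect to the predictive law. Writing $\mathbb E_\eta$ for the predictive mean, we get
$$D_eF_1=\mathbb E\big\langle\mathbb E_\eta(1+\eta u_e)\log(1+\eta u_e)\big\rangle,\qquad D_eF_2=\mathbb E|A_e|^2,\tag{17}$$
where $A_e=\langle gu_e\rangle$.

Call $N$ *concentrated* if $\delta_e^TL_N^{-1}\delta_e\lesssim1/s$ for every pair $e$. Every well-conditioned design is concentrated.

**Lemma 2.** *Let $N$ be concentrated. The following hold, with $y$ regular in (a)–(c).*

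*(a) Each of $\max_e|\delta_e^Tz|$, $\max_e|u_e|$, $\|G^{1/2}(H-\langle H\rangle)G^{1/2}\|$ and $\|J-\bar J\|$ is $O(s^{-1/2})$.*

*(b) Both $v_e$ and $\gamma_e^2$ equal $w_e+O(1/s)$, and $\tau_ew_e^{3/2}=w_e'+O(1/s)$.*

*(c) $\operatorname{gap}(u_e)\lesssim s^{-2}$ and $\sum_i\operatorname{gap}(g_i)\lesssim k/s^2$.*

*(d) With $\rho_e(\theta)=w(x_e)\delta_e^TH^{-1}\delta_e$, we have $D_eF_1(N)=\frac12\mathbb E\rho_e(\Theta)+O(s^{-2})$.*

*Proof.* (a) By (14), $\operatorname{Var}x_e\lesssim1/s$. The posterior is log-concave, so the tail bound and a union bound over the pairs give the first estimate. The second follows because $\sigma$ is Lipschitz. We also get $B(z)^2-1\lesssim s^{-1/2}$, since $B(z)\le\beta B(\theta)$. By (2) and $|w'|\le w$,
$$B(z)^{-2}H(\bar\theta)\preceq H(\theta)\preceq B(z)^2H(\bar\theta),$$
and the same holds for $J$. This gives the last two estimates.

(b) Expand $\sigma$ and $w$ about $\langle x_e\rangle$. The linear terms have mean zero and the remainders are $O(1/s)$. For the last claim, use $w'=w(1-2\sigma)$.

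(c) By (15) and (a), the two quantities are at most of order $s^{-1}\delta_e^TL_N^{-1}\delta_e$ and $s^{-1}\operatorname{Tr}L_N^{-1}$. Moreover, $\operatorname{Tr}L_N^{-1}=k^{-1}\sum_e\delta_e^TL_N^{-1}\delta_e\lesssim k/s$.

(d) For all $x\ge-1$,
$$(1+x)\log(1+x)=x+\tfrac12x^2-\tfrac16x^3+O(x^4).\tag{18}$$
By (17), the gain given $y$ is $\frac12\langle u_e^2\rangle-\frac16\tau_e\langle u_e^3\rangle+O(s^{-2})$. Write $u_e=\gamma_e\delta_e^TGS+u_e^\perp$ and integrate by parts. By (16) and (c),
$$\langle u_e^3\rangle=2\gamma_e\delta_e^TG\langle u_e\nabla u_e\rangle+\langle u_e^2u_e^\perp\rangle=O(s^{-2}).$$
The same two facts give $\langle u_e^2\rangle=\langle(1+\tau_eu_e-u_e^2)\rho_e\rangle+O(s^{-2})$. Now $\langle u_e\rangle=0$, $\rho_e\lesssim1/s$, and $\rho_e(\theta)-\rho_e(\bar\theta)=O(s^{-3/2})$ by the proof of (a). Hence $\langle u_e^2\rangle=\langle\rho_e\rangle+O(s^{-2})$. Averaging over $y$ proves (d). ∎

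## Appendix B: Proof of Proposition 1

Let $N$ maximize $F_\nu$. Replacing one comparison by another cannot help, so
$$D_fF_\nu(N-e)\le D_eF_\nu(N-e)\qquad\text{for all }f\text{ and all }e\text{ with }n_e\ge1.\tag{19}$$
This is a discrete form of the Kiefer–Wolfowitz optimality condition [18].

*Step 1: $N$ is concentrated.* If $a\ge mk$, then $L_N\succeq(s/2)I$ and the claim is immediate. Assume $a<mk$, so that $n\ge ks/8$.

Deleting a comparison $l$ of pair $e$ multiplies the posterior density by $\zeta_l=(1+e^{\pm x_e})/\langle1+e^{\pm x_e}\rangle$, where the sign depends on the outcome. Consequently,
$$D_eF_1(N-e)=\mathbb E\langle-\log\zeta_l\rangle\le\mathbb E\operatorname{Cov}(\zeta_l,\log\zeta_l),\qquad D_eF_2(N-e)=\mathbb E|\operatorname{Cov}(g,\zeta_l)|^2.$$
Both $\zeta_l$ and $\log\zeta_l$ are functions of $x_e$ whose derivatives are at most $B$ in absolute value.

For $\nu=1$, (14) shows that the sum of these gains over all $l$ is $\lesssim\sum_en_e\delta_e^TL_N^{-1}\delta_e\le k$.

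For $\nu=2$, (14) and $L_N\succeq\sum_l\delta_{e(l)}\delta_{e(l)}^T$ give $\operatorname{Var}(\sum_l\xi_l\zeta_l)\lesssim|\xi|^2$ for every $\xi$. By duality, $\sum_l\operatorname{Cov}(g_i,\zeta_l)^2\lesssim\operatorname{Var}g_i$. The sum of the gains is thus $\lesssim R_g(N)+s^{-10}$, and $R_g(N)\le R_g(K)\lesssim k/s$ by (14).

In both cases, some comparison of some pair $e$ has gain $O(s^{-\nu})$. Put $N'=N-e$. By (19), $D_fF_\nu(N')\lesssim s^{-\nu}$ for every $f$. For the rest of this step, posteriors refer to $N'$.

For $\nu=1$, Pinsker's inequality and (14) give
$$1/s\gtrsim\mathbb E\operatorname{Var}\sigma(x_f)\gtrsim\delta_f^TL_{N'}^{-1}\delta_f.$$

For $\nu=2$, we have $R_g(N')\lesssim k/s$, so some item $j$ satisfies $\mathbb E\operatorname{Var}g_j\lesssim1/s$. Let $\theta,\theta'$ be conditionally independent posterior draws, with targets $g,g'$. We may assume that both are regular. The difference $\theta_i-\theta_j$ equals either $g_i-g_j$ or $\log g_i-\log g_j$. The mean value theorem and Young's inequality give $c_1\gtrsim1$ and $c_2\lesssim1$ such that
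$$(g_i-g_i')\big(\sigma(\theta_i-\theta_j)-\sigma(\theta_i'-\theta_j')\big)\ge c_1(g_i-g_i')^2-c_2(g_j-g_j')^2.$$
The left side has mean at most $\mathbb E|A_{\{i,j\}}|$, which is $O(1/s)$ by (17). So $\mathbb E\operatorname{Var}g_i\lesssim1/s$ for every $i$, and hence $\mathbb E\operatorname{Var}x_f\lesssim1/s$ for every $f$. The lower bound in (14) again gives $\delta_f^TL_{N'}^{-1}\delta_f\lesssim1/s$.

Since $L_N\succeq L_{N'}$, the design $N$ is concentrated.

*Step 2: $N$ is well conditioned.* Put $\Delta=N-K$. We claim that at some regular point,
$$\operatorname{Tr}\big(H_K^{-1}M_\Delta H_N^{-1}M_\Delta\big)\lesssim1.\tag{20}$$

Let $\nu=1$. Concentration implies $L_{N-e}\succeq L_N/2$ whenever $n_e\ge1$, so each such $N-e$ is concentrated. Also $H_{N-e}^{-1}-H_N^{-1}=H_{N-e}^{-1}M_eH_N^{-1}$, so deleting a comparison changes each $\mathbb E\rho_f$ by $O(s^{-2})$. Lemma 2(d) and (19) now give, for the design $N$,
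$$\mathbb E\rho_f\le\mathbb E\rho_e+O(s^{-2})\qquad\text{whenever }n_e\ge1.$$
Match the comparisons of $K$ with those of $N$, and sum these inequalities. We obtain $-\mathbb E\operatorname{Tr}(H_N^{-1}M_\Delta)\lesssim n/s^2\le1$. By symmetry and $\sum_e\Delta_e=0$, we have $\mathbb E\operatorname{Tr}(H_K^{-1}M_\Delta)=0$. Adding the two relations shows that the left side of (20), which is nonnegative, has mean $O(1)$. This proves the claim.

Let $\nu=2$. By (14) and Lemma 2(c),
$$\mathbb E\operatorname{Tr}(JH_N^{-1}J)-O(k/s^2)\le R_g(N)\le R_g(K)\le\mathbb E\operatorname{Tr}(JH_K^{-1}J).$$
Insert the identity
$$H_N^{-1}=H_K^{-1}-H_K^{-1}M_\Delta H_K^{-1}+H_K^{-1}M_\Delta H_N^{-1}M_\Delta H_K^{-1}.$$
The term linear in $\Delta$ contributes zero by symmetry. Therefore
$$\mathbb E\operatorname{Tr}\big(H_K^{-1}J^2H_K^{-1}M_\Delta H_N^{-1}M_\Delta\big)\lesssim1/s.$$
At regular points, $H_K^{-1}J^2H_K^{-1}\gtrsim H_K^{-1}/s$, and the claim follows.

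The left side of (20) equals $\sum(\mu-1)^2/\mu$, where $\mu$ runs over the eigenvalues of $H_K^{-1}H_N$. All these eigenvalues are therefore $\asymp1$. By (4), $L_N\asymp L_K=sI$. ∎

## Appendix C: Proof of Proposition 3

We keep the notation of Appendix A, now with $G\asymp I/s$. Norms $\|\cdot\|_r$ refer to the posterior.

**Lemma 3.** *Let $\varphi,\chi$ be centered vector functions with $\|\nabla\varphi\|\lesssim Z$ and $\|\nabla\chi\|\lesssim Z'$. For every centered scalar function $u$,*
$$|\langle\varphi u\rangle|\lesssim Zs^{-1/2}\|u\|_2,\qquad\|\langle\varphi\chi^Tu\rangle\|_F\lesssim ZZ's^{-1}\|u\|_2.$$

*Proof.* Let $\xi$ be a unit vector and $\phi=\xi^T\varphi$. By (14), $\|\phi\|_2^2\lesssim Z^2/s$, which gives the first bound. Applying (14) to $\phi^2$ gives $\operatorname{Var}(\phi^2)\lesssim\|\phi\|_4^2Z^2/s$, and hence $\|\phi\|_4^2\lesssim Z^2/s$.

Now let $\|\Xi\|_F=1$. By Minkowski's inequality, $|\Xi^T\varphi|$ and $|\Xi\chi|$ have $L^4$ norms $O(Zs^{-1/2})$ and $O(Z's^{-1/2})$. Another application of (14) gives $\operatorname{Var}(\varphi^T\Xi\chi)\lesssim(ZZ'/s)^2$. The second bound follows by duality. ∎

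*Step 1: linearization.* Put $z_e=\sqrt{w_e}\,\delta_e^Tz$ and $r_e=u_e-z_e$. From (1), (14)–(16) and Lemma 2, we obtain the following bounds.

- The vectors $(u_f)_f$ and $(z_f)_f$ have gradients of operator norm $O(\sqrt k)$.
- The vectors $(r_f)_f$ and $(u_f^2)_f$ have gradients of operator norm $O(\sqrt{k/s})$.
- $\|\nabla g^\perp\|\lesssim s^{-1/2}$, and $\|r_e\|_2+\|u_e^\perp\|_2+\|u_e^2\|_2\lesssim1/s$.

Define
$$c_{ef}=\langle u_eu_f\rangle,\qquad c^0_{ef}=\gamma_e\gamma_f\,\delta_e^TG\delta_f,\qquad\hat c_{ef}=\sqrt{w_ew_f}\,\delta_e^TG\delta_f.$$
By (13), the matrices $c^0$ and $c-c^0=(\langle u_e^\perp u_f\rangle)$ are positive semidefinite. Lemmas 2 and 3 give
$$|c_{ef}|+|\hat c_{ef}|\lesssim\frac1s,\qquad|c_{ef}-\hat c_{ef}|\lesssim\frac1{s^2},\qquad\sum_f(c_{ef}^2+\hat c_{ef}^2)\lesssim\frac k{s^2},\qquad\sum_f(c_{ef}-\hat c_{ef})^2\lesssim\frac k{s^3},\tag{21}$$
$$A_e=\gamma_e\bar JG\delta_e+\langle g^\perp u_e^\perp\rangle=\sqrt{w_e}\,\bar JG\delta_e+O(s^{-2}).\tag{22}$$

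Let $M$, $T$ and $Q$ be the values of $M_\omega$, $\nabla M_\omega$ and $Q_\omega$ at $\bar\theta$. Let $\bar\Psi$ be the form $\Psi_N$ with $H^{-1}$ and $J$ replaced by $G$ and $\bar J$. We first prove
$$\sum_{e,f}\omega_e\omega_f\psi_{ef}\ge\bar\Psi(M)-O(s^{-\nu-3/2})Q,\qquad\psi_{ee}=\bar\Psi(M_e(\bar\theta))+O(s^{-\nu-3/2}).\tag{23}$$
Call a symmetric array *small* if its absolute row sums are $O(s^{-\nu-3/2})$. Its quadratic form in $\omega$ is then $O(s^{-\nu-3/2})Q$.

Below, $\eta$ and $\eta'$ are independent, with the predictive laws of $e$ and $f$. The true joint predictive law has density $1+c_{ef}\eta\eta'$ with respect to this product.

*Step 2: the case $\nu=1$.* Here $\psi_{ef}$ is the mutual information between the two new outcomes given $y$. By (18),
$$\psi_{ef}=\tfrac12c_{ef}^2-\tfrac16\tau_e\tau_fc_{ef}^3+O(c_{ef}^4).$$
By (21) and Lemma 2(b), this differs by a small array from
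$$\tfrac12c_{ef}^2-\tfrac16w_e'w_f'(\delta_e^TG\delta_f)^3.$$
The quadratic form of the second term is at most $\|G\|^3\|T\|_F^2\lesssim s^{-3}Q$ in absolute value. For the first term, the Schur product theorem gives
$$\frac12\sum_{e,f}\omega_e\omega_fc_{ef}^2\ge\frac12\sum_{e,f}\omega_e\omega_f(c^0_{ef})^2=\bar\Psi\Big(\sum_e\omega_e\gamma_e^2\delta_e\delta_e^T\Big).$$
By (1) and Lemma 2(b), the argument of $\bar\Psi$ is within $O(\sqrt k\,|\omega|/s)$ of $M$ in Frobenius norm. This proves the inequality in (23). The diagonal estimate follows from (21).

*Step 3: the case $\nu=2$.* Define the vector
$$X_{ef}=\langle(g-\langle g\rangle)u_eu_f\rangle-c_{ef}(\tau_eA_e+\tau_fA_f).$$
Using $\eta^2=1+\tau_e\eta$ and its analogue for $\eta'$, Bayes' rule shows that the two new outcomes move the posterior mean of $g$ by
$$\eta A_e+\eta'A_f+\frac{\eta\eta'X_{ef}-c_{ef}(\eta'A_e+\eta A_f)}{1+c_{ef}\eta\eta'}.$$
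The joint gain is the mean squared length of this vector under the density $1+c_{ef}\eta\eta'=1+O(1/s)$. Subtracting it from $|A_e|^2+|A_f|^2$ yields
$$\psi_{ef}=2c_{ef}A_e^TA_f-(1+O(1/s))\Big[|X_{ef}|^2+c_{ef}^2\big(|A_e|^2+|A_f|^2\big)\Big].\tag{24}$$

We first control the bracket. Write $g-\langle g\rangle=\bar JGS+g^\perp$ and integrate by parts. By (16),
$$\langle u_f\nabla u_e\rangle=\sqrt{v_e}\,\big(\tau_ec_{ef}-\langle u_e^2u_f\rangle\big)\delta_e.$$
By (22), the terms containing $\tau_e$ and $\tau_f$ cancel to leading order in $X_{ef}$. What remains is
$$X_{ef}=\langle g^\perp u_eu_f\rangle+O\big(s^{-2}|c_{ef}|+s^{-1}|\langle u_e^2u_f\rangle|+s^{-1}|\langle u_eu_f^2\rangle|\big).\tag{25}$$
Let $\hat X_{ef}=\langle g^\perp z_ez_f\rangle$, and note that $u_eu_f=z_ez_f+r_ez_f+u_er_f$. Applying Lemma 3 with the bounds of Step 1 gives
$$\sum_f|\hat X_{ef}|^2\lesssim k/s^4,\qquad\sum_f|X_{ef}-\hat X_{ef}|^2\lesssim k/s^5.$$
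By these bounds, (21) and Cauchy–Schwarz, the term subtracted in (24) differs by a small array from
$$|\hat X_{ef}|^2+\hat c_{ef}^2\big(|A_e|^2+|A_f|^2\big).$$

Put $W_i=\langle g_i^\perp zz^T\rangle$. Lemma 3 with $u=\xi^Tz$ gives $\sum_i|W_i\xi|^2\lesssim s^{-4}|\xi|^2$. Applying this to the columns of $M$, we get
$$\sum_{e,f}\omega_e\omega_f|\hat X_{ef}|^2=\sum_i\operatorname{Tr}(W_iMW_iM)\le\sum_i\|W_iM\|_F^2\lesssim s^{-4}Q.$$
Next, let $M'=\sum_e\omega_e|A_e|^2w_e\delta_e\delta_e^T$. By (1), $\|M'\|_F\lesssim\sqrt k\,|\omega|/s^2$, so
$$\sum_{e,f}\omega_e\omega_f\hat c_{ef}^2|A_e|^2=\operatorname{Tr}(GM'GM)\lesssim s^{-7/2}Q.$$

For the leading term of (24), the Schur product theorem gives
$$2\sum_{e,f}\omega_e\omega_fc_{ef}A_e^TA_f\ge2\Big\|G^{1/2}\sum_e\omega_e\gamma_e\delta_eA_e^T\Big\|_F^2.$$
By (1) and (22), the inner sum is within $O(\sqrt k\,|\omega|/s^2)$ of $MG\bar J$ in Frobenius norm. The right side is therefore $\bar\Psi(M)+O(s^{-7/2})Q$. This proves the inequality in (23).

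Finally, (25) and the first bound of Lemma 3 give $|X_{ee}|\lesssim s^{-2}$. The diagonal estimate in (23) then follows from (21), (22) and (24).

*Step 4: from $\bar\theta$ to $\theta$.* Taylor's formula gives
$$M_\omega(\theta)=M+Tz+\sum_e\omega_e\,O\big(|\delta_e^Tz|^2\big)\,\delta_e\delta_e^T.$$
As in the proof of Lemma 3, $\|Tz\|_F$ has $L^4$ norm $O(s^{-1/2}\|T\|_F)$. By (1), the remainder has Frobenius norm $O(\sqrt k\,|\omega|/s)$. Together with (6) and Lemma 2(a), this yields
$$\bar\Psi(M)=\langle\Psi_N(M_\omega)\rangle+O(s^{-\nu-3/2})Q.\tag{26}$$
Again by (1), both $M_\omega$ and $\nabla M_\omega$ change by $O(\sqrt{k/s}\,|\omega|)=O(|\omega|)$ between $\bar\theta$ and $\theta$. Hence $Q\lesssim\langle Q_\omega\rangle$. Combining (23) and (26) proves (7). Applying (26) with $\omega$ equal to the indicator of $e$ proves (8). ∎
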